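# Smoothing the Optima of Stochastic Constraints by Generic Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic constraint combines polynomial inequalities in $n$ parameters and $m$ random variables. Gradient-based solvers are analyzed under the hypothesis that the satisfaction probability has a Lipschitz gradient near its maximizer. We determine exactly when this hypothesis is generic. For constraints of degree at most $d$ in the random variables, the answer is a threshold $n^*(m,d)$, equal to $\binom{m+d-1}{d}$ when $m,d\ge3$. For $n<n^*$, almost every constraint has a satisfaction probability that is $C^\infty$ near every local maximizer with value in $(0,1)$, with negative definite Hessian at the interior ones. This requires no convexity or constraint qualification, and covers uniform, normal and exponential noise. For $n\ge n^*$ and uniform noise, an open set of constraints has a kink at every maximizer. Thus small perturbations of sufficiently high degree always smooth the optimum when $m\ge3$, and may fail to do so when $m\le2$.

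## 1 Introduction

Solving a stochastic constraint $\varphi(x,y)$ means choosing the parameters $x$ to maximize the probability $V_\varphi(x)$ that a random $y$ satisfies it. Li, Wu, Xia, Yang and Zhan [1] approach this problem by stochastic gradient descent followed by interval certification. Their convergence analysis assumes that $\nabla V_\varphi$ is Lipschitz near the maximizer [1, Assumption 3], which they regard as holding for non-pathological formulas.

In this paper, we ask whether the formulas violating this assumption are in fact exceptional. Knowing that $V_\varphi$ is smooth almost everywhere does not settle the question, because maximizers can be attracted to singular points. For instance, the maximum of $cx-|x|$ stays at the kink for all $|c|<1$.

We show that the assumption is generic, over the class of distributions in Section 2, exactly when $n<n^*(m,d)$, where

$$
n^*(m,d)=\begin{cases}
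1 & \text{if } m\le2,\ d\ge2,\\[2pt]
\binom m2 & \text{if } m\ge3,\ d=2,\\[2pt]
\binom{m+d-1}{d} & \text{otherwise.}
\end{cases}
$$

Below the threshold, $V_\varphi$ can still have non-Lipschitz points that survive every small perturbation, but its maximizers generically avoid them. The reason is algebraic. A singularity that traps a maximizer forces the adjoint polynomials of the boundary hypersurface to be bounded by its gradient. Nodal plane curves have this property. We prove that no irreducible singular hypersurface in $\mathbb P^m$ has it when $m\ge3$.

**Related Work.** Differentiability of probability functions has been studied extensively in chance-constrained programming. Classical gradient formulas require compactness and a constraint qualification [2]. The spherical-radial approach of [3] treats unbounded Gaussian problems that are convex in $y$. Recently, van Ackooij, Chiu, de Oliveira and Pérez-Aros [4] gave sufficient conditions for a Lipschitz gradient and applied them to probability maximization. These works derive regularity from conditions on the constraint. We derive it from optimality, for almost every constraint, and find the exact range in which this is possible.

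Generic optimality conditions go back to Spingarn and Rockafellar [5]. The closest result is due to Drusvyatskiy, Ioffe and Lewis [6]: a generic semialgebraic or tame objective is smooth *along an active manifold* through each optimizer. It may have a kink across that manifold. Our theorem excludes such kinks for satisfaction probabilities.

Comparing the tangent space of a family with its adjoint system is a classical idea for plane curves; see Zariski [7]. Using resolution of singularities to study singular integrals is also classical [8]. We combine these ideas with a theorem of Fulton and Hansen [9].

**Paper Organization.** Section 2 formulates the problem. Section 3 describes the singularities of the satisfaction probability. Section 4 states the main theorems, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

**Basic Notations.** Throughout, $n,m,d\ge1$, and a smooth function is a $C^\infty$ function. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ in $y\in\mathbb R^m$, and let $N_d=\binom{m+d}{m}$ be its dimension. We identify these polynomials with forms of degree $d$ in $(y_0,y)$. Irreducibility and smoothness of a form refer to its zero set in complex projective space $\mathbb P^m$.

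We repeatedly use *parametric transversality*: if a smooth family of maps is jointly transverse to a submanifold, then almost every member is transverse to it.

**Problem Formulation.** A *stochastic constraint* $\varphi$ is a conjunction of disjunctions of atoms $P_j(x,y)\ge0$, $1\le j\le s$. Each $P_j$ is a polynomial of degree at most $d$ in $y$. We maximize $V_\varphi(x)=\Pr_y(\varphi(x,y))$ over $x\in D$.

**Assumption 1.** The domain $D\subseteq\mathbb R^n$ is a convex polyhedron, possibly all of $\mathbb R^n$.

**Assumption 2.** The density of $y$ is $f=f_0\mathbf 1_K$. Here $K$ is a product of closed, possibly unbounded intervals, and $f_0$ is a Schwartz function that is positive on $K$.

Assumption 2 covers nondegenerate normal vectors and all products of uniform, normal, truncated normal and exponential distributions.

Let $\mathcal C=\mathcal P_d^s$. For $a=(g_1,\dots,g_s)\in\mathcal C$, let $F(a)$ be the probability of the formula with atoms $g_j(y)\ge0$. Then

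$$V_\varphi=F\circ A,\qquad A(x)=(P_1(x,\cdot),\dots,P_s(x,\cdot)).$$

We write $\mathbf 1=(1,\dots,1)\in\mathcal C$. Adding $t\mathbf 1$ with $t>0$ can only enlarge the satisfying set.

For $Q\in\mathcal C$ and $c\in\mathbb R^n$, the *perturbed constraint* $\varphi_{Q,c}$ has atoms

$$P_j(x,y)+Q_j(y)+c\cdot x\ge0.$$

*Remark 1.* Suppose that a property holds for $\varphi_{Q,c}$, for every $\varphi$ and almost every $(Q,c)$. By Fubini's theorem, it holds for almost every constraint in any finite-dimensional space closed under these perturbations. One such space consists of all constraints of a given shape with atoms of total degree at most $d$.

## 3 Finding Differentiable Directions via Adjoint Polynomials

In this section we assume that $m\ge3$ or $d=1$, as is the case whenever $n<n^*(m,d)$.

**Degenerate Tuples.** Let $B$ be the product of $y_0$ and the linear forms defining the facets of $K$. Call a form of degree $d$ *split* if $d\ge3$ and it is the product of a linear form and an irreducible form. Let $\mathcal B$ be the Zariski closure of the set of complex tuples such that

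- $Bg_1\cdots g_s$ is zero or has a repeated factor, or
- some $g_j$ is reducible but not split.

**Lemma 1.** *The set $\mathcal B$ has codimension at least $n^*(m,d)$.*

*Proof.* The multiples of a fixed nonconstant form have dimension at most $N_{d-1}$. Hence the tuples in which some $g_j$ is zero, or shares a factor with $B$ or with another $g_i$, have codimension at least $N_d-N_{d-1}=\binom{m+d-1}{d}\ge n^*$. This settles $d=1$. For $d=2$, reducible quadrics have codimension $N_2-(2m+1)=\binom m2$.

For $d\ge3$, we show that reducible non-split forms have dimension at most $N_{d-1}$. If $d=3$, they are products of three linear forms, and $3m+1\le N_2$ because $m\ge3$.

If $d\ge4$, they are products of forms of degrees $k$ and $d-k$, where $2\le k\le d/2$. Such products have dimension less than $N_k+N_{d-k}$. We have

$$\frac{N_{2k-1}}{N_k}=\prod_{i=1}^m\frac{2k-1+i}{k+i}\ge\prod_{i=1}^m\frac{3+i}{2+i}=\frac{m+3}3\ge2 .$$

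The increments of $N_i$ are nondecreasing, so $N_{d-1}-N_{d-k}\ge N_{2k-1}-N_k\ge N_k$. ∎

**Lemma 2 (Linear Growth).** *Let $a\notin\mathcal B$ and $0<F(a)<1$. There is $\kappa>0$ such that $F(a'+t\mathbf 1)-F(a')\ge\kappa t$ for all $a'$ near $a$ and all small $t>0$.*

*Proof.* Write the formula as $G_a(y)\ge0$, where $G_a$ is a minimum of maxima of the $g_j$. The zero set of $G_a$ is null, so $G_a$ takes both signs in the interior of $K$. Join two such points by a thin compact cylinder in $K$.

On every segment of the cylinder parallel to its axis, $G_{a'}$ passes from below $-t$ to above $0$, with a uniform Lipschitz constant $L$. It therefore lies in $[-t,0)$ on a set of length at least $t/L$. Integrate over the segments, using that $f$ has a positive minimum on the cylinder. ∎

**Adjoint Polynomials.** We next describe directions in which $F$ is differentiable even when the boundary of the satisfying set is singular.

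**Definition 1 (Adjoint Space; see [10, §9.3.E]).** Let $g$ be a squarefree form of degree $d$, and let $X=\{g=0\}\subset\mathbb P^m$. Take a log resolution $\pi$ of $X$ whose strict transform is smooth. The space $\operatorname{Adj}(g)$ consists of the complex forms $h$ of degree $d$ such that, over each affine chart, $\pi^*(h\,dy/g)$ has poles only along the strict transform.

This space is independent of $\pi$. It contains all forms of degree $d$ when $X$ is smooth.

**Theorem 1 (Bounded Adjoints).** *Let $m\ge3$. Suppose that every $h\in\operatorname{Adj}(g)$ satisfies $|h|\le C\|\nabla g\|$ locally on $X$, in every affine chart. Then every irreducible component of $X$ is smooth.*

The proof is in Appendix A. In Appendix B we deduce the following description of $F$.

**Theorem 2 (Stratification).** *The set $\mathcal C\setminus\mathcal B$ is a finite union of smooth submanifolds $S$. On each of them $F|_S$ is smooth, and one of the following holds.*

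**(I)** *There are smooth maps $v:S\to\mathcal C$ and $\xi:S\to\mathbb R$ such that, for every $a\in S$, we have $v(a)\notin T_aS$ and*

$$\frac{F(a'+t\,v(a'))-F(a')}{t}\to\xi(a)\qquad(S\ni a'\to a,\ \ 0\ne t\to0).\tag{1}$$

**(II)** *For every $a\in S$, either $F$ is smooth on a neighborhood of $a$ in $\mathcal C$, or $a$ is **steep**, meaning that*

$$\frac{F(a'+t\mathbf 1)-F(a')}{t}\to+\infty\qquad(S\ni a'\to a,\ \ t\downarrow0).\tag{2}$$

In case (I), one can leave $S$ in two opposite directions without meeting a kink. At a steep point, one can move with an infinite rate of improvement.

## 4 Genericity and Sharpness Analysis

We now state the main results, which are proved in Appendix C.

**Theorem 3 (Generic Smoothness at the Optimum).** *Let Assumptions 1 and 2 hold, and let $n<n^*(m,d)$. For every $\varphi$ and almost every $(Q,c)$, the function $V=V_{\varphi_{Q,c}}$ has the following properties at each local maximizer $x^*$ on $D$ with $0<V(x^*)<1$.*

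1. *$V$ is smooth on a neighborhood of $x^*$ in $\mathbb R^n$.*
2. *If $x^*$ is interior to $D$, then $\nabla^2V(x^*)$ is negative definite.*

At an interior optimum, the first property gives the Lipschitz gradient assumed in [1]. The second gives more: $V$ is strongly concave near $x^*$, so $V(x^*)-V(x)\le C\|\nabla V(x)\|^2$ there.

The same stratification applies to chance-constrained programs.

**Theorem 4 (Chance Constraints).** *Let Assumption 2 hold, let $n<n^*(m,d)$, and put $V=V_{\varphi_{Q,0}}$. For every $\varphi$ and almost every $(Q,p,\gamma)\in\mathcal C\times(0,1)\times\mathbb R^n$, the function $V$ is smooth with nonzero gradient near every local solution of*

$$\min\{\gamma\cdot x:\ x\in\mathbb R^n,\ V(x)\ge p\}.$$

The range in Theorem 3 cannot be enlarged for any $m$ and $d$.

**Theorem 5 (Persistent Kinks).** *Let $n\ge n^*(m,d)$, and let $y$ be uniform on $[0,1]^m$. There are a box $D$ and a conjunction of two atoms with the following property. After every sufficiently $C^1$-small perturbation of its coefficient map $A$ on a fixed neighborhood of $D$, the maximum of $V$ on $D$ lies in $(0,1)$, all maximizers are interior, and $V$ is differentiable at none of them.*

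A constraint of degree at most $d$ also has degree at most $d+1$, and $n^*(m,d)\to\infty$ as $d\to\infty$ when $m\ge3$. So, with at least three random variables, every constraint has arbitrarily small polynomial perturbations satisfying Theorem 3. With one or two random variables, the constraint constructed for Theorem 5 is the same for all $d\ge2$, and raising the degree does not help.

## 5 Examples

Table 1 lists some values of the threshold.

**Table 1.** The least number $n^*(m,d)$ of parameters that allows a persistent kink at the optimum.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| $m=1$ | 1 | 1 | 1 | 1 | 1 |
| $m=2$ | 2 | 1 | 1 | 1 | 1 |
| $m=3$ | 3 | 3 | 10 | 15 | 21 |
| $m=4$ | 4 | 6 | 20 | 35 | 56 |
| $m=10$ | 10 | 45 | 220 | 715 | 2002 |

**Case 1 (An Opening Hole).** Let $y$ be uniform on $[-1,1]^m$, and take $(\|y\|^2\ge x)\wedge(y_1\le\frac12+x)$. For small $|x|$,

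$$V(x)=\tfrac34+\tfrac x2-2^{-m}\omega_m\max(x,0)^{m/2},$$

where $\omega_m$ is the volume of the unit ball. The singular point $x=0$ is a local maximizer exactly when $m\le2$.

**Case 2 (Singularities below the Threshold).** Take $(n,m,d)=(20,3,5)$, with $y$ uniform on $[-1,1]^3$ and the single atom

$$P=\|y\|^4+\sum_{|\beta|\le3}x_\beta y^\beta\ge0.$$

After any small perturbation, the inverse function theorem gives a smooth curve $x(t)$ along which the cubic Taylor polynomial of $P$ at $y=0$ equals $-t$. The remaining terms lie between $\frac12\|y\|^4$ and $2\|y\|^4$ on the cube. Hence $1-V(x(t))\asymp t^{3/4}$ as $t\downarrow0$. Thus $V$ persistently fails to be locally Lipschitz, although $n<n^*(3,5)$. Theorem 3 therefore cannot be obtained from a global regularity theorem.

**Case 3 (Trajectory Planning).** The planning benchmarks of [1] have $m=3$, $d=2$ and $n\in\{8,10,12\}$. They lie above the threshold for quadratic perturbations. Theorem 3 applies to their quartic perturbations, since $n^*(3,4)=15$.

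## 6 Conclusion

The threshold $n^*(m,d)$ separates the dimensions in which satisfaction probabilities are generically smooth at their optima from those in which kinks can persist there. Its sharpness is proved for uniform noise. For a particular distribution without facets, such as the normal distribution, the threshold may be larger. Bounding the local Lipschitz constant in terms of the size of the perturbation also remains open.

## References

1. Li, X., Wu, H., Xia, B., Yang, T., Zhan, N.: Solving stochastic constraints by oracle-based gradient descent and interval arithmetic. arXiv:2604.17275 (2026)
2. Uryasev, S.: Derivatives of probability functions and some applications. Ann. Oper. Res. 56 (1995)
3. Hantoute, A., Henrion, R., Pérez-Aros, P.: Subdifferential characterization of probability functions under Gaussian distribution. Math. Program. 174 (2019)
4. van Ackooij, W., Chiu, C., de Oliveira, W., Pérez-Aros, P.: Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization. Optimization Online (2026)
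5. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979)
6. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016)
7. Zariski, O.: Dimension-theoretic characterization of maximal irreducible algebraic systems of plane nodal curves of a given order $n$ and with a given number $d$ of nodes. Amer. J. Math. 104 (1982)
8. Atiyah, M.F.: Resolution of singularities and division of distributions. Comm. Pure Appl. Math. 23 (1970)
9. Fulton, W., Hansen, J.: A connectedness theorem for projective varieties, with applications to intersections and singularities of mappings. Ann. of Math. 110 (1979)
10. Lazarsfeld, R.: Positivity in Algebraic Geometry I, II. Springer (2004)
11. Weber, A.: Residue forms on singular hypersurfaces. arXiv:math/0301313 (2003)
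12. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero. Ann. of Math. 79 (1964)

## A Proof of Theorem 1

Put $k=m-1$. Let $\mu:\tilde X\to X$ be a resolution, and let $\mathcal K_X=\mu_*\omega_{\tilde X}$. We use four published facts.

- **(F1)** The sections of $\mathcal K_X$ are the holomorphic $k$-forms on $X_{\rm reg}$ that are locally square integrable on $X$. The map $h\mapsto\operatorname{Res}(h\,dy/g)$ gives an exact sequence
$$0\to\mathcal O_{\mathbb P^m}\to\operatorname{adj}(X)(d)\to\mathcal K_X(m+1)\to0,$$
and the global sections of the middle term form $\operatorname{Adj}(g)$ [10, §9.3.E], [11].
- **(F2)** We have $R^1\mu_*\omega_{\tilde X}=0$, and $H^i(\mathcal K_X(j))=0$ for $i,j>0$. These are the Grauert–Riemenschneider vanishing theorems [10, §4.3].
- **(F3)** A coherent sheaf $\mathcal F$ on $\mathbb P^m$ with $H^i(\mathcal F(-i))=0$ for all $i>0$ is globally generated [10, §1.8].
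- **(F4)** An unramified morphism from an irreducible projective variety of dimension $k$ to $\mathbb P^m$ is a closed embedding if $2k>m$ [9], [10, §3.4].

**Step 1: Reformulation.** Measure forms in the metric induced from $\mathbb P^m$. Say that $X$ has *property (B)* if every local section of $\mathcal K_X$ has locally bounded norm on $X$.

By (F2) and (F3), $\mathcal K_X(m+1)$ is globally generated. By (F1) and $H^1(\mathcal O_{\mathbb P^m})=0$, its global sections come from $\operatorname{Adj}(g)$. The norm of $\operatorname{Res}(h\,dy/g)$ is locally comparable to $|h|/\|\nabla g\|$, so the hypothesis implies (B).

Extension by zero shows that (B) passes to components and to local branches. It therefore suffices to prove that an irreducible $X$ with (B) is smooth.

**Step 2: Hyperplane Sections.** We show that (B) passes to $X\cap H$ for a general hyperplane $H$, locally given by $z=0$.

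The preimage $\tilde H=\mu^{-1}(H)$ resolves $X\cap H$. Push forward the sequence
$$0\to\omega_{\tilde X}\to\omega_{\tilde X}(\tilde H)\to\omega_{\tilde H}\to0.$$
By (F2), every local section of $\mathcal K_{X\cap H}$ equals $\operatorname{Res}(\eta/z)$ for a local section $\eta$ of $\mathcal K_X$. Its norm is comparable to $\|\eta\|/\|dz|_X\|$.

The limits of tangent hyperplanes of $X$ form a variety of dimension at most $m-1$, so $H$ is not among them. Hence $\|dz|_X\|$ is locally bounded below along $X_{\rm reg}\cap H$, which proves the claim.

**Step 3: Isolated Bad Points.** Let $\nu:\bar X\to\mathbb P^m$ be the normalization map. Call $p\in\bar X$ *good* if $\bar X$ is smooth at $p$ and $\nu$ is an immersion there.

Suppose that all points of a punctured neighborhood of $p$ are good. We claim that every meromorphic $k$-form $\eta$ near $p$ that is holomorphic off $p$ is bounded.

Center affine coordinates $y$ at $\nu(p)$. The pullbacks of the coordinate $k$-forms generate a sheaf $\mathcal N$, which contains $\eta$ off $p$. The coherent sheaf $(\mathcal N+\mathcal O\eta)/\mathcal N$ is supported at $p$, so it is killed by a power of the ideal $(y_1,\dots,y_m)$. Thus $\|\eta\|\le C\|y\|^{-j}$ for some integer $j\ge0$.

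Suppose $j\ge1$. For each monomial $y^\beta$ of degree $j-1$, we have $\|y^\beta\eta\|\le C/\|y\|$. The volume of $X\cap\{\|y\|\le r\}$ is $O(r^{2k})$, and $k\ge2$, so $y^\beta\eta$ is square integrable. By (B) it is bounded. Hence $\|\eta\|\le C'\|y\|^{-(j-1)}$. Iterating proves the claim.

**Step 4: Surfaces.** Let $m=3$. On a curve with (B), the differential of a uniformizing parameter of each branch is bounded, so the normalization is an immersion. By Step 2, this applies to a general plane section $X\cap H$.

By Bertini's theorem, $\nu^{-1}(H)$ is a smooth divisor in the smooth locus of $\bar X$, and it normalizes $X\cap H$. All its points are therefore good. The bad points form a closed algebraic set missed by $\nu^{-1}(H)$, so there are finitely many. Hence Step 3 applies at every $p\in\bar X$.

Fix $p$, and center coordinates at $\nu(p)$. The closure of the graph of the Gauss map is an irreducible surface, so the limits of tangent planes at $p$ form a set of dimension at most one. Choose $y_2$ so that $\{y_2=0\}$ is not such a limit.

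Along each branch of the curve $\Gamma=\{y_2=0\}\subset(\bar X,p)$, the tangent planes have a limit. Choose $y_1$ so that the line $\{y_1=y_2=0\}$ lies in none of these finitely many planes. Then
$$\|dy_1\wedge dy_2\|\ge c>0\quad\text{on }\Gamma\setminus\{p\}.\tag{3}$$
In particular, the map $(y_1,y_2)$ is finite at $p$ and unramified along $\Gamma\setminus\{p\}$.

A normal surface is Cohen–Macaulay, so its analytic local ring $\mathcal O$ at $p$ is free over $R=\mathbb C\{y_1,y_2\}$. Suppose that its rank is at least two, and choose a basis $1,e_2,\dots$ with $e_2(p)=0$. Let $\phi$ be the element dual to $e_2$ under the trace pairing of the fraction fields. Then
$$\operatorname{Tr}(\phi\,\mathcal O)\subseteq R,\qquad\operatorname{Tr}(\phi e_2)=1.$$

The first relation says that $\phi$ lies in the inverse different, so $\phi\,dy_1\wedge dy_2$ is holomorphic on the smooth locus of $(\bar X,p)$. By Step 3 and (3), $\phi$ is bounded on $\Gamma\setminus\{p\}$. Evaluating the trace over $(y_1,y_2)=(\tau,0)$ gives
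$$1=\sum_{q\mapsto(\tau,0)}\phi(q)e_2(q)\longrightarrow0\qquad(\tau\to0),$$
a contradiction. Thus $\mathcal O=R$, and $p$ is good.

Consequently $\nu$ is an immersion of a smooth irreducible surface into $\mathbb P^3$. By (F4), it is an embedding, so $X$ is smooth.

**Step 5: Higher Dimensions.** Let $m\ge4$. A general hyperplane section of $X$ is irreducible and has (B), so it is smooth by induction. Therefore $X$ has only isolated singularities. Step 3, applied to $\operatorname{Res}(dy/g)$, shows that $1/\|\nabla g\|$ is locally bounded on $X$. Hence $X$ is smooth. ∎

## B Proof of Theorem 2

Let $W\not\subseteq\mathcal B$ be an irreducible subvariety of $\mathcal C\otimes\mathbb C$ whose real points are Zariski dense. We construct a smooth dense Zariski open set $W^\circ\subseteq W\setminus\mathcal B$, defined over $\mathbb R$, such that $S=W^\circ(\mathbb R)$ has the required properties. The remaining real points of $W$ form an algebraic set of smaller dimension, so induction finishes the proof. We shrink $W^\circ$ finitely many times below.

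**Step 1: Simultaneous Resolution.** Apply embedded resolution [12] to the reduced divisor $\{Bg_1\cdots g_s=0\}$ over the field $\mathbb R(W)$, continuing until its strict transform is smooth. Spreading out and generic smoothness give a projective morphism
$$\pi:\mathcal Y\to W^\circ\times\mathbb P^m$$
that is such a resolution on every fiber. The space $\mathcal Y$ is smooth over $W^\circ$, and the total transform has simple normal crossings relative to $W^\circ$. Let $\tilde{\mathcal X}_j$ be the strict transform of $\{g_j=0\}$. It is smooth and proper over $W^\circ$.

Fix $a_0\in S$. Cover the compact real fiber over $a_0$ by finitely many product charts $(a,z)$, each mapping into an affine chart of $\mathbb P^m$, in which the total transform is a union of hyperplanes $\{z_i=0\}$. In each chart:

- the signs of all atoms, and the function $\mathbf 1_K$, depend only on the open orthant containing $z$;
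- the Jacobian of $\pi_a$ is a unit times a monomial $\Delta(z)$.

Since $f_0$ is Schwartz, $f_0\,|dy|$ extends to a smooth density on $\mathbb P^m(\mathbb R)$. After a partition of unity, its pullback is a sum of terms $\psi(a,z)|\Delta(z)|\,dz$, with $\psi$ smooth and compactly supported. Near $a_0$, the function $F|_S$ is thus a finite sum of integrals of such terms over fixed orthants. Hence it is smooth.

By generic base change, we may also assume that the spaces $\operatorname{Adj}(g_j)$ form vector bundles on $W^\circ$, with algebraic frames defined over $\mathbb R$.

**Step 2: Differentiating along an Adjoint.** Let $h(a)$ be an element of the frame of $\operatorname{Adj}(g_j)$. Let $v(a)$ have $h(a)$ in position $j$ and zeros elsewhere. We prove (1) for this $v$.

Put $\rho=h/g_j$. Let $\Pi(y)=1$ if atom $j$ is *pivotal* at $y$, meaning that changing only its truth value changes that of the formula, and let $\Pi(y)=0$ otherwise. Up to a null set, the perturbation flips atom $j$ exactly where $t\rho<-1$. Therefore
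$$F(a+tv(a))-F(a)=-\int\Pi\,\operatorname{sgn}(g_j)\,\mathbf 1_{\{t\rho<-1\}}\,f\,dy.\tag{4}$$

In a chart disjoint from $\tilde{\mathcal X}_j$, the function $\rho\Delta$ is analytic by Definition 1. On the support of $\psi$, the condition $t\rho<-1$ then implies $|\Delta|\le C|t|$. This chart contributes at most
$$C'|t|\cdot\operatorname{vol}\{z:|\Delta(z)|\le C|t|\}=o(t)$$
to (4), uniformly in $a$.

In the other charts, write $\tilde{\mathcal X}_j=\{z_1=0\}$ and $z=(z_1,z')$. This divisor is not exceptional, so $\Delta=\Delta(z')$. Definition 1 gives $\rho=u(a,z)/(z_1\Delta)$ with $u$ analytic. Since $Bg_1\cdots g_s$ is squarefree, $g_j$ vanishes simply along this divisor, and the other factors do not vanish identically on it. Hence, almost everywhere,
$$\Pi\,\mathbf 1_K\operatorname{sgn}(g_j)=\sigma(z')\operatorname{sgn}(z_1\Delta),\qquad\sigma(z')\in\{0,\pm1\}.$$

Substitute $z_1=tw/\Delta(z')$. The contribution to (4), divided by $t$, becomes
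$$-\iint\sigma(z')\operatorname{sgn}(w)\,\mathbf 1_{\{u/w<-1\}}\,\psi\;dw\,dz',$$
where $u$ and $\psi$ are evaluated at $(a,tw/\Delta,z')$. The integrand is bounded, and vanishes unless $|w|\le\sup|u|$. As $(a,t)\to(a_0,0)$, dominated convergence gives the limit
$$\int\sigma(z')\,(u\psi)(a_0,0,z')\,dz',$$
which is smooth in $a_0$. Summing over the charts proves (1).

If one of these fields $v$ is not everywhere tangent to $W^\circ$, shrink $W^\circ$ so that it is nowhere tangent. Then $S$ has type (I).

**Step 3: When All Adjoints Are Tangent.** Suppose instead that all these fields are tangent to $W^\circ$. Fix $a\in W^\circ$ and $h\in\operatorname{Adj}(g_j)$. The corresponding tangent vector lifts locally along the fiber of the smooth map $\tilde{\mathcal X}_j\to W^\circ$. Differentiating the equation $g_j=0$ along a lift gives
$$h+\nabla g_j\cdot\dot y=0,$$
with $\dot y$ locally bounded. By properness, the hypothesis of Theorem 1 holds. Thus all components of $\{g_j=0\}$ are smooth. For $d=1$ this is automatic.

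Since $a\notin\mathcal B$, we may assume that each $g_j$ is either irreducible throughout $W^\circ$ or split throughout $W^\circ$. In the first case, let $R_j$ be the space of all forms of degree $d$, which equals $\operatorname{Adj}(g_j)$.

In the second case, let $R_j$ be the irreducible variety of forms with a linear factor. It has dimension $N_{d-1}+m$. If $g_j=\ell q$, then smoothness of both factors gives
$$\operatorname{Adj}(g_j)\supseteq\ell\,(\mathcal P_{d-1}\otimes\mathbb C)+q\,(\mathcal P_1\otimes\mathbb C),$$
and the right side also has dimension $N_{d-1}+m$.

It follows that $W\subseteq\prod_jR_j$ and
$$\dim W\ge\sum_j\dim\operatorname{Adj}(g_j)\ge\sum_j\dim R_j.$$
Hence $W=\prod_jR_j$.

For $p\in\mathbb P^m$, let $L_p$ be the intersection of the hyperplanes of $B$ through $p$, or $\mathbb P^m$ if there are none. By Bertini's theorem, we may shrink $W^\circ$ so that, at every $p$, the irreducible factors of $g_1\cdots g_s$ vanishing at $p$ have independent differentials on $L_p$.

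**Step 4: Smooth or Steep.** Fix $a\in S$. The factors of its entries can be taken real. Near a real point $p$, the hyperplanes of $B$ cut out chambers. On each chamber, the atoms not vanishing at $p$ have constant signs, also for tuples near $a$. The formula therefore reduces on each chamber to a Boolean function of the atoms vanishing at $p$.

Suppose first that, for every $p$ and every chamber in $K$, this function depends on no atom that is singular at $p$. For a tuple $a'\in\mathcal C$ near $a$, choose local coordinates that include independent linear equations of $L_p$ and the perturbations of the nonsingular atoms vanishing at $p$. In these coordinates the satisfying set is fixed, and the density depends smoothly on $a'$. A partition of unity on $\mathbb P^m(\mathbb R)$ shows that $F$ is smooth near $a$.

Otherwise, on some chamber in $K$, the formula depends on a split atom $g_j=\ell q$ with $\ell(p)=q(p)=0$. By independence of the differentials, the chamber contains a point $p'$ where $\ell=q=0$, all other atoms are nonzero, and atom $j$ is pivotal.

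For $a'\in S$ near $a$, the two factors of its $j$th entry serve as coordinates $z_1,z_2$ near $p'$. Adding $t\mathbf 1$ gains the region $\{-t\le z_1z_2<0\}$, whose probability is at least $c\,t\log(1/t)$ for some $c>0$. Nothing is lost elsewhere, so (2) holds. Thus $S$ has type (II). ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 3

Every point of $D$ is relatively interior to a face. We first treat local maximizers on $\mathbb R^n$, and show that $F$ itself is smooth near their coefficient tuples. Applying Steps 1–3 to the affine span of each face, including the vertices, then proves the first assertion.

**Step 1: Transversality.** Put
$$\hat A(x,t)=A(x)+Q+t\mathbf 1,\qquad U=F\circ\hat A.$$
For almost every $Q$, the map $\hat A$ is transverse to all the manifolds $S$ of Theorem 2 and to the strata of $\mathcal B\cap\mathcal C$. Fix such a $Q$. By Lemma 1 and $n+1\le n^*$, the set $\hat A^{-1}(\mathcal B)$ is countable.

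The satisfaction probability of $\varphi_{Q+b\mathbf 1,c}$ is the restriction of $U$ to the hyperplane
$$\Lambda=\{t=b+c\cdot x\}\subset\mathbb R^{n+1}.$$
By Fubini's theorem, it suffices to prove the conclusions for almost every $(b,c)$. We may thus assume that $\Lambda$ misses $\hat A^{-1}(\mathcal B)$ and is transverse to each manifold $M=\hat A^{-1}(S)$.

**Step 2: Consequences of Maximality.** Let $z\in\Lambda\cap M$ be a local maximizer of $U|_\Lambda$ with $0<U(z)<1$. Let $e$ be the unit vector in the $t$ direction. By transversality, there is a smooth curve $z_\tau\in M$ with $z_0=z$ and $z_\tau+\tau e\in\Lambda$. Writing $a_\tau=\hat A(z_\tau)$, we obtain, for small $\tau>0$,
$$0\ge\big[F(a_\tau+\tau\mathbf 1)-F(a_\tau)\big]+\big[U(z_\tau)-U(z)\big].$$
The second bracket is $O(\tau)$, so $a_0$ is not steep. The first bracket is at least $\kappa\tau$ by Lemma 2, so
$$d(U|_M)_z\ne0.\tag{5}$$
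If $S$ has type (II), it follows that $F$ is smooth near $a_0$.

**Step 3: Excluding Type (I).** Let $S$ have type (I), and put $k=\dim M$. Locally, the points $a+\tau v(a)$ form a manifold containing $S$. By transversality, its preimage under $\hat A$ is a manifold $\tilde M\supset M$ of dimension $k+1$.

By (1) and the smoothness of $F|_S$, the function $U|_{\tilde M}$ is differentiable at every $z\in M$. Its differential $\lambda_z$ depends smoothly on $z\in M$.

At a maximizer as in Step 2, $\lambda_z\ne0$ by (5), and $\lambda_z$ vanishes on the $k$-dimensional space $T_z(\Lambda\cap\tilde M)$. This space must equal $\ker\lambda_z$. Therefore
$$\Lambda\supseteq z+\ker\lambda_z.\tag{6}$$

For each $z\in M$ with $\lambda_z\ne0$, the hyperplanes satisfying (6) form a projective space of dimension $n-k$. As $z$ varies, they form the smooth image of a manifold of dimension $k+(n-k)=n$. The space of all hyperplanes has dimension $n+1$, so this image is null. This proves the first assertion.

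**Step 4: Nondegeneracy.** Consider the open set outside $\hat A^{-1}(\mathcal B)$ on which $U$ is smooth and $0<U<1$. There $\partial_tU>0$, by Lemma 2. The map
$$(x,b,c)\longmapsto\nabla V(x)=(\nabla_xU+c\,\partial_tU)(x,\,b+c\cdot x)$$
is consequently a submersion, as one sees by varying $c$ with $x$ and $b+c\cdot x$ fixed. For almost every $(b,c)$, zero is a regular value of $\nabla V$ on this set. The Hessian at an interior maximizer is then nonsingular, and hence negative definite. ∎

### C.2 Proof of Theorem 4

For almost every $Q$, the map $A_Q=A+Q$ misses $\mathcal B$ and is transverse to every $S$. In particular, no atom vanishes identically in $y$, so $V$ is continuous by dominated convergence. For almost every $p$, the number $p$ is a regular value of $V$ on each $M=A_Q^{-1}(S)$.

Let $x\in M$ be a local solution with $\gamma\ne0$, and put $k=\dim M$. Then $V(x)=p$, so $x$ lies in a fixed manifold of dimension $k-1$.

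If $S$ has type (I), define $\tilde M$ and $\lambda_x\ne0$ as in C.1, with $A_Q$ and $V$ in place of $\hat A$ and $U$. Every $w\in T_x\tilde M$ with $\lambda_x(w)>0$ is the initial velocity of a feasible curve, so $\gamma\cdot w\ge0$. Hence $\gamma\perp\ker\lambda_x$.

If $a=A_Q(x)$ is steep, choose $w_0$ with $dA_Q(w_0)\in\mathbf 1+T_aS$. Let $w\in T_xM$ and $\varepsilon>0$. By transversality, $w+\varepsilon w_0$ is the initial velocity of a curve $x_\tau$ with $A_Q(x_\tau)-\varepsilon\tau\mathbf 1\in S$. By (2), this curve is feasible for small $\tau>0$. Thus $\gamma\cdot(w+\varepsilon w_0)\ge0$, and letting $\varepsilon\to0$ gives $\gamma\perp T_xM$.

In both cases, $\gamma$ is orthogonal to a $k$-dimensional space that depends smoothly on $x$. Such vectors lie in the smooth image of a manifold of dimension $(k-1)+(n-k)=n-1$, which is null. For all other $\gamma$, Theorem 2 shows that $V$ is smooth near $x$. Its gradient is nonzero because $p$ is a regular value of $V|_M$. ∎

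### C.3 Proof of Theorem 5

**Step 1: Construction.** Write $y=(u,w)$, and distinguish two cases.

- **(a)** If $m=1$, or $d=1$, or $m,d\ge3$, take $u=u_1\in[0,1]$ and $\theta(u)=u_1$.
- **(b)** Otherwise, $m,d\ge2$ and one of them equals $2$. Take $u\in[0,1]^2$ and $\theta(u)=\pi\|u-(\frac12,\frac12)\|^2$.

Let $E$ be the space of polynomials of degree at most $d$ in $w$, with the $L^1$ norm on the unit cube. If there are no variables $w$, then $E=\mathbb R$. In both cases $\dim E=n^*(m,d)$.

Write $x=(q,x')\in E\times\mathbb R^{n-n^*}$, and take the conjunction of
$$P_1=\theta(u)+q(w)\ge0,\qquad P_2=\tfrac34-u_1-\tfrac12q(w)-\|x'\|^2\ge0.$$
Fix a small box $D$ centered at the origin. For $x\in2D$, the violating sets of the two atoms are separated. With $q^-=\max(-q,0)$, their probabilities are $\int q^-$ and $\frac14+\frac12\int q+\|x'\|^2$. Hence
$$V(q,x')=\tfrac34-\tfrac12\|q\|_1-\|x'\|^2.\tag{7}$$

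**Step 2: Persistence.** Perturb $A$ by at most $\eta$ in $C^1(2D)$, and put
$$r_x(w)=\min_uP_1(x,u,w).$$

In case (a), the minimum is attained at $u=0$, so $r_x\in E$, and $P_1-r_x=(1+O(\eta))u$.

In case (b), it is attained at a nondegenerate interior point $u^*$, and $P_1-r_x=(\pi+O(\eta))\|u-u^*\|^2$. Again $r_x\in E$. This is trivial for $m=2$, and follows by completing the square for $d=2$.

In both cases, $r_x$ depends smoothly on the coefficients of $P_1(x,\cdot)$. So $x\mapsto r_x$ is $O(\eta)$-close in $C^1$ to $x\mapsto q$. For each $x'$ there is therefore a unique $q^\circ=O(\eta)$ with $r_{(q^\circ,x')}=0$, and
$$r_x=q-q^\circ+O(\eta\|q-q^\circ\|_1).$$

The first atom is now violated with probability $(1+O(\eta))\int r_x^-$. The violation probability of the second atom changes by $O(\eta)$ in $C^1$, by the implicit function theorem in $u_1$. Since $r^-+\frac12r=\frac12|r|$, we obtain
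$$V(q,x')-V(q^\circ,x')=-\big(\tfrac12+O(\eta)\big)\|q-q^\circ\|_1.\tag{8}$$

For small $\eta$, the perturbed $V$ is continuous and uniformly close to (7). Its maximum thus lies in $(0,1)$ and is attained only in the interior of $D$. By (8), every maximizer has $q=q^\circ$, and $V$ is not differentiable there. ∎
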